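\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\av}{{\bf a}}
\newcommand{\cv}{{\bf c}}
\newcommand{\dv}{{\bf d}}
\newcommand{\ev}{{\bf e}}
\newcommand{\fv}{{\bf f}}
\newcommand{\gv}{{\bf g}}
\newcommand{\hv}{{\bf h}}
\newcommand{\sv}{{\bf s}}
\newcommand{\uv}{{\bf u}}
\newcommand{\vv}{{\bf v}}
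\newcommand{\wv}{{\bf w}}
\newcommand{\xv}{{\bf x}}
\newcommand{\yv}{{\bf y}}
\newcommand{\zv}{{\bf z}}
\newcommand{\lv}{\bm{\lambda}}
\newcommand{\ov}{\bm{\omega}}
\newcommand{\phv}{\bm{\phi}}
\newcommand{\xvh}{\hat{\xv}}
\newcommand{\xvt}{\tilde{\xv}}
\newcommand{\uvh}{\hat{\uv}}
\newcommand{\Mt}{\tilde{M}}
\newcommand{\ex}{{\rm e}}
\newcommand{\im}{{\rm i}}
\newcommand{\HS}{{\rm HS}}

\title{A sharp threshold for compressed sensing under speckle noise and random-walk phase errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recovery of a structured $n$-pixel image from one look of $m=O(n)$ complex Gaussian measurements is studied in the presence of speckle and of a phase error with independent increments of known law. The model covers oscillator drift and an unknown phase per pulse. Pixel values lie in a fixed positive interval, and the additive noise has variance $\sigma_z^2=O(n)$. It is shown that recovery has a sharp threshold, image by image. Let $D$ be the squared Hilbert--Schmidt norm of the coherence matrix of the phase errors, which counts the coherent pairs of measurements, and let $N(\xv)=(\|\xv\|_2^2+\sigma_z^2)^2/\|\xv\|_4^4$. If $D\le(1-\epsilon)N(\xv)$ and the increments satisfy a Fourier decay condition, as Gaussian and uniform ones do, then the law of the data is contiguous to a law that depends on the image only through its energy. If $D\ge(1+\epsilon)N(\xv)$ and the coherence is spread evenly over the measurements, then a compression code with $nr$ bits and distortion $\delta$ yields mean square error $O(n^2r/m^2+\delta)$ with any fixed confidence. This is the order known for perfect phases. Above the threshold of the flat image with the same energy, polynomial time and one projection onto the codebook suffice. Between the two thresholds, a low-degree lower bound for piecewise constant images gives evidence of a computational gap.
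\end{abstract}

\section{Introduction}
\subsection{Problem statement}
Coherent imaging systems, such as synthetic aperture radar (SAR), see a rough object through a random multiplicative factor called speckle. Zhou, Jalali and Maleki \cite{ZJM} asked whether a structured image can still be recovered from fewer measurements than pixels, and how many measurements are needed. For $m\le n$ Gaussian measurements and a class of $n$-pixel images of effective dimension $k$, the minimax mean square error (MSE) is now known to be of order $nk\log n/m^2$ \cite{XJM}.

The factor $m^2$ has a physical meaning. A single speckled measurement reveals little beyond the energy of the image, and the information lies in the correlations between \emph{pairs} of measurements. The theory assumes that the instrument preserves the relative phase of all $m^2$ pairs. An actual instrument preserves phase for a limited time. Its oscillator drifts, and platform motion adds an unknown phase to each pulse. In this paper we determine how much phase coherence compressed sensing under speckle requires.

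For an image $\xv\in[x_{\min},x_{\max}]^n$, with $x_{\min}>0$, let $X=\diag(\xv)$. We observe $A\in\CC^{m\times n}$ and
\begin{equation}\label{eq:model}
\yv=\Phi(AX\wv+\zv),\qquad \Phi=\diag(\phv),\qquad \phi_j=\ex^{\im\theta_j}.
\end{equation}
The entries of $A$ and of the speckle $\wv$ are i.i.d.\ $\CN(0,1)$, and those of $\zv$ are i.i.d.\ $\CN(0,\sigma_z^2)$, with $\sigma_z=0$ allowed. The increments $\xi_j=\theta_{j+1}-\theta_j$ are independent and have known, possibly different, laws. The variables $A,\wv,\zv,\phv$ are independent. Define
\begin{equation}\label{eq:DN}
\Gamma=\E[\phv\phv^*],\qquad D=\sum_{j,l=1}^m|\Gamma_{jl}|^2,\qquad N(\xv)={(\|\xv\|_2^2+\sigma_z^2)^2\over\|\xv\|_4^4}.
\end{equation}
The number $D\in[m,m^2]$ counts the coherent pairs of measurements. When $\sigma_z=0$, $N(\xv)\le n$ is the effective number of speckle modes of the image. Three questions arise:
\begin{enumerate}
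\item How much coherence does accurate recovery require?
\item Can a simpler class of images compensate for a lack of coherence?
\item When recovery is possible, what do the phase errors cost in accuracy and in computation?
\end{enumerate}
We answer them for $m,\sigma_z^2=O(n)$, under two conditions on the phase errors that are stated in Section~\ref{sec:structure} and hold for pulses and for Gaussian drift. The threshold is
\[
D=N(\xv),
\]
with constant exactly one. Below it, even a class made of a large constant number of equal-energy images cannot be decoded. Above it, a compression-based estimator has the same order of error as is known for perfect phases. The threshold depends on the contrast of the image and not on its compressibility. We also give a polynomial-time method that reaches the threshold of a flat image, and evidence that exploiting an unknown contrast pattern is computationally hard.

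\subsection{Related work}
The use of compression codes under speckle is due to \cite{ZJM,ZJMc}. Sharper and multilook bounds were proved in \cite{CJMMJ}, minimax rates in \cite{XJM}, and optimal guarantees for preconditioned gradient descent in \cite{CYLJM}. These analyses concern real-valued models without phase errors. Estimating phase errors from the data, known as autofocus, has a long algorithmic history \cite{Wahl,Onhon}. For $\sigma_z=0$, $1/N(\xv)$ is the normalized form of the classical sharpness functional of \cite{Muller}.

The closest work is that of Liu, Yang, Chen and Maleki \cite{LYCM}, who treat deterministic phase errors from a class of effective dimension $k_\phi$. For one look, $m\le n$ and $\sigma_z^2\le n$, their bound on the joint error in the image and the phases is of order $(k\log n+k_\phi\log m)n/m^2$. They ask whether estimating the image alone must pay the second term, and give a partial answer for a real-valued model with sign errors, under conditions on the number of looks. For pulses of length $B$ we have $k_\phi=m/B$, so their bound is informative only when $mB\gtrsim n\log m$. For this model our results locate the threshold at $mB=N(\xv)$ and remove the second term above it, with a single look.

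When all phases are independent and uniform, \eqref{eq:model} is phase retrieval for the field $X\wv$. For an isotropic field, Mondelli and Montanari \cite{MM} proved that weak recovery begins at $m=n$, using the second moment method for the converse; see also \cite{LAL}. For a \emph{known} $X$, no noise and independent uniform phases, the stability formula of Maillard, Loureiro, Krzakala and Zdeborov\'a \cite[Eq.~(13)]{MLKZ}, applied to $AX$, gives $m=N(\xv)$ as the threshold of message passing. They leave the information-theoretic weak recovery threshold for general matrices open. In our problem $X$ is the unknown, the phases are partially coherent, and $m$ may be far smaller than $n$.

Several of our tools come from other inference problems. These are the conditioned second moment method \cite{BMNN,PWBM}, sums over self-avoiding walks \cite{Massoulie,HS,DHS}, their evaluation by color coding \cite{AYZ,HS}, and the low-degree method \cite{HS,KWB}.

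\subsection{Notations and definitions}
We write $A^*$ for the conjugate transpose, $\|A\|$ for the operator norm and $\|A\|_\HS$ for the Hilbert--Schmidt norm. For vectors, $\|\cdot\|=\|\cdot\|_2$. Entrywise products and squares are $\uv\odot\vv$ and $\xv^2$. The orthogonal projection onto a subspace $\Hc$ is $\Pi_\Hc$. Logarithms are natural.

Throughout, $\kappa\ge1$ and $\epsilon,\eta\in(0,1)$ are fixed, $\gamma=\epsilon/100$, and
\[
m\le\kappa n,\qquad \sigma_z^2\le\kappa n.
\]
Positive constants $c,C$ may change from line to line. They depend only on $x_{\min},x_{\max},\kappa,\epsilon$ and, in statements with a failure probability $\eta$, on $\eta$. We write $a\asymp b$ if $cb\le a\le Cb$. The law of $(A,\yv)$ under \eqref{eq:model} is $\P_\xv$.

\subsection{Paper organization}
Section~\ref{sec:example} explains the threshold informally. Section~\ref{sec:structure} states the assumptions, and Section~\ref{sec:lik} describes the likelihood ratio. Section~\ref{sec:main} presents the estimator and the main theorem. Section~\ref{sec:alg} treats computation. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conc} concludes.

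\section{An illustrative example}\label{sec:example}
This section is motivation only. Let $\sigma_z=0$, condition on the field $\sv=X\wv$, and form
\[
T=\overline{\Gamma}\odot\yv\yv^*-\|\sv\|^2I_m,\qquad M=A^*TA-\Tr(T)I_n.
\]
Each pair of measurements is weighted here by its coherence. One finds that $\E M=D\,\sv\sv^*$, and that the entries of $M$ in directions orthogonal to $\sv$ have variance $D\|\sv\|^4$.

Take a vector that is weakly correlated with $\sv$ and multiply it by $WM$, where $W$ is a diagonal weight. Its component along $\sv$ grows by the factor $D\,\sv^*W\sv$. Its norm grows by about $\sqrt D\,\|\sv\|^2\|W\|_\HS$. The squared correlation is therefore multiplied by about
\[
{D\,(\sv^*W\sv)^2\over\|\sv\|^4\|W\|_\HS^2}.
\]
This gain is $D/n$ for $W=I$, and is close to $D/N(\xv)$ for the best choice $W=X^2$.

Three things are missing from this calculation. The multiplication must be repeated with the same data. The best weight is the unknown image itself. Finally, the failure of one iteration does not rule out other estimators.

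\section{Structured signals and phase errors}\label{sec:structure}
As in \cite{ZJM}, the structure of a class $\Qc\subset[x_{\min},x_{\max}]^n$ is described by a compression code of rate $r$ and distortion $\delta$. Its codebook $\Cc_r$ satisfies
\[
|\Cc_r|\le2^{nr},\qquad \sup_{\xv\in\Qc}\ \min_{\cv\in\Cc_r}{1\over n}\|\xv-\cv\|^2\le\delta.
\]
We take $nr\ge1$ and, after clipping, $\Cc_r\subset[x_{\min},x_{\max}]^n$.

Since $\wv$ and $\zv$ are circularly symmetric, a common rotation of the phases does not change $\P_\xv$. We may thus take $\theta_1$ uniform and independent of the increments. The lower bounds use the first condition below, and the upper bounds use the second.
\begin{itemize}
\item[(A1)] $|\E\ex^{\im h\xi_j}|\le|\E\ex^{\im\xi_j}|^h$ for all $j$ and all integers $h\ge1$.
\item[(A2)] $\max_j\sum_l|\Gamma_{jl}|^2\le\kappa D/m$.
\end{itemize}
Condition (A1) holds if each increment is constant, Gaussian, Cauchy, or uniform on the circle. Condition (A2) says that no measurement is coherent with many more measurements than the average one is. Both hold, with $\kappa=2$, in the following two models.
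\begin{itemize}
\item \emph{Pulses.} The measurements come in pulses of length $B$, each with its own uniform phase. Then $D=mB$. The case $B=m$ is the complex form of the model in \cite{ZJM}, and $B=1$ is intensity-only detection. Arbitrary deterministic pulse phases reduce to this model, since the receiver can rotate each pulse at random.
\item \emph{Drift.} The increments are i.i.d.\ Gaussian with variance $v$. Then $|\Gamma_{jl}|^2=\ex^{-v|j-l|}$, and $D=(1+o(1))\,m\coth(v/2)$ as $m,mv\to\infty$.
\end{itemize}

\section{Characterizing the likelihood ratio}\label{sec:lik}
The likelihood of \eqref{eq:model} involves an integral over the phases and has no closed form in general. Its inner products, however, are tractable. For $\uv\in\CC^n$ with $\|\uv\|<1$, let
\[
\tilde\yv=\Phi\big(A\uv+\sqrt{1-\|\uv\|^2}\,\zv'\big),\qquad \zv'\sim\CN(0,I_m).
\]
Let $L_\uv$ be the density of $(A,\tilde\yv)$ with respect to the law under which $A$ and $\tilde\yv$ are independent and standard Gaussian. Let $\langle\cdot,\cdot\rangle_0$ be the $L^2$ inner product of that law.

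\begin{theorem}\label{thm:lik}
There are $\psi_\ell\ge0$, depending only on the law of the phases, with $\psi_0=1$ and $\psi_1=D$, such that
\[
\langle L_\uv,L_{\uv'}\rangle_0=\sum_{\ell\ge0}\psi_\ell|\uv^*\uv'|^{2\ell}.
\]
Under (A1), $\psi_\ell\le D(D+1)\cdots(D+\ell-1)/\ell!$, and therefore
\begin{equation}\label{eq:lik}
\langle L_\uv,L_{\uv'}\rangle_0\le(1-|\uv^*\uv'|^2)^{-D}.
\end{equation}
\end{theorem}

Thus the coherence of pairs controls the interactions of every order.

For an energy $\tau>0$, define a reference law $\P_0^\tau$ as follows. The matrix $A$ is standard Gaussian, and $\yv=(G\tau/n+\sigma_z^2)^{1/2}\tilde\yv$, where $G\sim{\rm Gamma}(n,1)$, $\tilde\yv\sim\CN(0,I_m)$, and $A,G,\tilde\yv$ are independent. Under this law the measurements are unrelated to $A$.

\section{Compressed sensing in the presence of speckle and phase errors}\label{sec:main}
\subsection{The proposed recovery method}\label{sec:method}
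The method uses each codeword as a trial weight, obtains a weak estimate of the speckled field, and then uses that estimate as a reference wave.

Lemma~\ref{lem:patch} constructs from $\Gamma$ a set of $p\asymp m^2/n$ disjoint intervals of measurements, called \emph{patches}, each of length at most $b\asymp n/m$. Let $A_j,\yv_j,\Phi_j,\Gamma_j$ be the restrictions to patch $j$. Put $D_j=\|\Gamma_j\|_\HS^2$ and $D_\Sc=\sum_{j\in\Sc}D_j$. Divide the patches into four sets. Each of $\Sc_0,\Sc_2,\Sc_3$ has $\lfloor c_1p\rfloor$ patches, for a small constant $c_1$, and $\Sc_1$ has the rest. Let $\Wc=\{\diag(\cv^2):\cv\in\Cc_r\}$ and $\ell=\lceil 8\epsilon^{-1}\log p\rceil$.

\begin{enumerate}
\item \emph{Patch matrices.} Let $\hat\tau$ be the average squared modulus of the measurements in $\Sc_0$. Define
\begin{equation}\label{eq:M}
T_j=\overline{\Gamma_j}\odot\yv_j\yv_j^*-\hat\tau I,\qquad M_j=A_j^*T_jA_j-\Tr(T_j)I.
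\end{equation}
\item \emph{Candidates.} For $i\in\Sc_0$, let $\ev_i$ be a unit top eigenvector of $\Gamma_i$, and let $\vv_i=A_i^*(\overline{\ev_i}\odot\yv_i)$. For each $i\in\Sc_0$ and $W\in\Wc$, normalize to unit length the vector
\begin{equation}\label{eq:walk}
\sum_{j_1,\ldots,j_\ell\in\Sc_1\ {\rm distinct}}WM_{j_1}WM_{j_2}\cdots WM_{j_\ell}W\vv_i.
\end{equation}
\item \emph{Selection.} Split $\Sc_2$ into $J=\lceil C\log(p|\Wc|/\eta)\rceil$ groups of nearly equal size. The score of a candidate $\vv$ is the median, over the groups $\Sc$, of $D_\Sc^{-1}\sum_{j\in\Sc}\vv^*M_j\vv$. Let $\uvh$ be a candidate with the highest score.
\item \emph{Imaging.} Compute
\begin{equation}\label{eq:image}
\hv={1\over D_{\Sc_3}}\sum_{j\in\Sc_3}M_j\uvh,\qquad
\varsigma^2={1\over D_{\Sc_3}^2}\sum_{j\in\Sc_3}\|T_jA_j\uvh\|^2,\qquad
\hat\lambda_i={|h_i|^2-\varsigma^2\over\uvh^*\hv},
\end{equation}
and return $\xvh=\argmin_{\cv\in\Cc_r}\|\cv^2-\hat\lv\|$.
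\end{enumerate}
Zero candidates are dropped. If a step is undefined, an arbitrary codeword is returned.

\subsection{Main theoretical result}
\begin{theorem}\label{thm:main}
Consider \eqref{eq:model} with image $\xv_o\in[x_{\min},x_{\max}]^n$, $m\le\kappa n$ and $\sigma_z^2\le\kappa n$.
\begin{enumerate}
\item[(i)] Assume (A1) and $D\le(1-\epsilon)N(\xv_o)$, and let $\tau=\|\xv_o\|^2$. Then every event $\Ec$ determined by $(A,\yv)$ satisfies
\begin{equation}\label{eq:converse}
\P_{\xv_o}(\Ec)\le C\,\big(\P_0^\tau(\Ec)\big)^{c}+C\ex^{-cn}.
\end{equation}
\item[(ii)] Assume (A2), $\xv_o\in\Qc$ and $D\ge(1+\epsilon)N(\xv_o)$. Then, with probability at least $1-\eta$, the estimator of Section~\ref{sec:method} satisfies
\begin{equation}\label{eq:rate}
{1\over n}\|\xvh-\xv_o\|^2\le C\Big({n\over m^2}\,nr+\delta\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) does not involve the class $\Qc$. Suppose that $\xv_o$ is drawn from any prior $\pi$ on images of energy $\tau$ with $D\le(1-\epsilon)N(\xv)$. Under $\P_0^\tau$ an estimator is independent of $\xv_o$. We may take $c\le1$, so \eqref{eq:converse} and Jensen's inequality give, for every estimator and every $t$,
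\begin{equation}\label{eq:blind}
\P\big(\|\xvh-\xv_o\|\le t\big)\le C\Big(\sup_{\vv}\pi\{\xv:\|\vv-\xv\|\le t\}\Big)^c+C\ex^{-cn}.
\end{equation}
An accuracy that is unlikely to be reached by guessing remains unlikely once the data are seen.
\end{remark}

\begin{remark}
The law of the phase errors does not appear in \eqref{eq:rate}. For $nr\asymp k\log n$ and negligible $\delta$, the bound is $nk\log n/m^2$. This is the worst-case minimax order proved in \cite{XJM} for the real-valued model with no phase errors.
\end{remark}

\begin{remark}
In the two models of Section~\ref{sec:structure}, the critical number of measurements is
\[
m={N(\xv_o)\over B}\quad\hbox{(pulses)},\qquad\qquad m=(1+o(1))\,N(\xv_o)\tanh{v\over2}\quad\hbox{(drift, $n,nv^2\to\infty$)}.
\]
Beyond it by a fixed factor, the error vanishes as soon as $m^2\gg n\cdot nr$ and $\delta\to0$. For $\sigma_z=0$, every nonconstant image has $N(\xv_o)<n$. A sufficiently compressible image of fixed contrast can therefore be recovered from fewer than $n$ measurements even if no phase survives.
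\end{remark}

Piecewise constant images show the transition most clearly. Let $k$ divide $n$, and let $\xv$ be constant on each of $k$ consecutive intervals of length $n/k$. A \emph{random rearrangement} of $\xv$ permutes these pieces uniformly at random. It has the same energy and the same $N$ as $\xv$. Let ${\rm var}(\xv)$ be the empirical variance of the entries of $\xv$, which is the MSE of the best constant guess.

\begin{corollary}\label{cor:aon}
Consider a sequence of problems with fixed $x_{\min},x_{\max},\kappa$ that satisfy (A1) and (A2). Let $\xv_o$ be a random rearrangement of a known $\xv$, with $k\to\infty$ and $k\log k=o(m^2/n)$. If $\liminf D/N(\xv)>1$, there are estimators with ${1\over n}\|\xvh-\xv_o\|^2\to0$ in probability. If $\limsup D/N(\xv)<1$, then every estimator satisfies
\[
\P\Big({1\over n}\|\xvh-\xv_o\|^2\le{\rm var}(\xv)-t\Big)\to0\qquad\hbox{for every fixed }t>0.
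\]
\end{corollary}

\section{Recovery algorithms}\label{sec:alg}
\subsection{A polynomial-time algorithm}
The search over $\Wc$ takes time exponential in $nr$. It disappears if we use only $W=I$. The relevant threshold is then that of the flat image with the same energy,
\[
\bar N(\xv)=n\Big(1+{\sigma_z^2\over\|\xv\|^2}\Big)^2=N(\xv)\,{n\|\xv\|_4^4\over\|\xv\|_2^4}\ \ge\ N(\xv).
\]
To evaluate \eqref{eq:walk}, color the patches of $\Sc_1$ independently and uniformly with $\ell$ colors. Keep only the terms whose patches have distinct colors, and multiply by $\ell^\ell/\ell!$. This sum is computed by dynamic programming over the $2^\ell$ sets of colors. Average it over $\lceil n\ex^{2\ell}\rceil$ independent colorings, using the same colorings for all $i\in\Sc_0$.

\begin{theorem}\label{thm:poly}
Assume (A2), $\xv_o\in\Qc$ and $D\ge(1+\epsilon)\bar N(\xv_o)$. With $\Wc=\{I\}$ and the evaluation just described, \eqref{eq:rate} holds with probability at least $1-\eta$. The algorithm uses $Cn^{O(1/\epsilon)}$ arithmetic operations, including eigenvector computations, and one Euclidean projection onto $\{\cv^2:\cv\in\Cc_r\}$.
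\end{theorem}

For the piecewise constant code of \cite{ZJM}, the projection is the dynamic program given there, run with squared levels. The whole algorithm is then polynomial.

\subsection{Evidence of a computational gap}
The next theorem concerns the problem of deciding whether $\yv$ is related to $A$ at all. Between the two thresholds this can be done by exhaustive search, but no polynomial of degree less than a multiple of $k$ separates the two hypotheses by a growing number of standard deviations.

\begin{theorem}\label{thm:ld}
Let $\xv_o$ be a random rearrangement of an image $\xv$ with $k\ge2$ pieces, and let $\P_1$ be the resulting law of $(A,\yv)$. Let $\P_0=\P_0^\tau$ with $\tau=\|\xv\|^2$, and let $n\ge C$.
\begin{enumerate}
\item[(i)] Assume (A1) and $D\le(1-\epsilon)\bar N(\xv)$. Let $f(A,\yv)$ be a real polynomial of degree at most $ck$ in the real and imaginary parts of $A$, whose coefficients are arbitrary measurable functions of $\yv$. If $f$ is square integrable under both laws, then
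\[
|\E_1f-\E_0f|\le C\big(\sqrt{\Var_1f}+\sqrt{\Var_0f}\big).
\]
\item[(ii)] Assume (A2), $D\ge(1+\epsilon)N(\xv)$ and $m^2\ge Cnk\log k$. Then some test distinguishes $\P_1$ from $\P_0$ with both error probabilities at most $\eta$.
\end{enumerate}
\end{theorem}

Bounds such as (i) are commonly read as evidence of hardness \cite{KWB}. Part (i) is not a lower bound against all efficient algorithms, and it concerns detection rather than estimation.

\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}
The first lemma shows that two independent speckled copies of an image align essentially no more often than two uniform directions in dimension $\|\xv\|_2^4/\|\xv\|_4^4$.

\begin{lemma}\label{lem:overlap}
Let $n\ge8/\epsilon$, and index the pixels so that $\xv\in[x_{\min},x_{\max}]^n$ is nondecreasing. Let $N_0=\|\xv\|_2^4/\|\xv\|_4^4$. Let $\ov,\ov'$ be independent and uniform on the unit sphere of $\CC^n$. For $\Lambda\ge1$, define
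\[
\Omega=\Big\{\ov:\max_{k\le n}\Big|\sum_{i\le k}(n|\omega_i|^2-1)\Big|\le\Lambda\sqrt n\Big\},\qquad
q={\ov^*X^2\ov'\over\|X\ov\|\|X\ov'\|}.
\]
Then $\P(\ov\notin\Omega)\le C\ex^{-c\Lambda^2}$ and, for $0\le t<1$,
\begin{equation}\label{eq:overlap}
\P(|q|\ge t,\ \ov,\ov'\in\Omega)\le\ex^{C\Lambda^2}(1-t^2)^{(1-\epsilon/4)N_0}.
\end{equation}
\end{lemma}

\begin{proof}
The partial sums of $|\omega_i|^2$ are the order statistics of $n-1$ uniform variables. The first claim therefore follows from the Dvoretzky--Kiefer--Wolfowitz inequality.

Let $a=2(x_{\max}/x_{\min})^4$, and define $t_0\in(0,1)$ by $1-t_0^2=a^{-8/\epsilon}$. The Gram determinant of $X\ov,X\ov'$ is at least $x_{\min}^4$ times that of $\ov,\ov'$. Hence $1-|q|^2\ge(1-|\ov^*\ov'|^2)/a$. Also, $\P(1-|\ov^*\ov'|^2\le s)=s^{n-1}$ for $s\in[0,1]$. For $t\ge t_0$ it follows that
\[
\P(|q|\ge t)\le\big(a(1-t^2)\big)^{n-1}\le(1-t^2)^{(1-\epsilon/8)(n-1)}.
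\]
This implies \eqref{eq:overlap}, since $N_0\le n$ and $n\ge8/\epsilon$.

Now let $t<t_0$, and put $\lv=\xv^2$ and $\tau=\sum_i\lambda_i$. Write $\wv=\sqrt G\ov$ and $\wv'=\sqrt{G'}\ov'$, with independent ${\rm Gamma}(n,1)$ variables $G,G'$. Then $\wv,\wv'$ are independent and standard Gaussian. Define
\[
\Ec=\big\{{\rm Re}\,q\ge t-n^{-1/2},\ \ \ov,\ov'\in\Omega,\ \ G,G'\in[n,n+\sqrt n]\big\}.
\]
The argument of $q$ is uniform and independent of $|q|$ and of the events $\ov,\ov'\in\Omega$. If $|q|\ge t$ and $|\arg q|\le(1+t\sqrt n)^{-1/2}$, then ${\rm Re}\,q\ge t-n^{-1/2}$. The condition on $G,G'$ has probability at least $c$. So the left side of \eqref{eq:overlap} is at most $C\ex^{t\sqrt n}\P(\Ec)$.

Choose $\beta\ge0$ and $\rho_i\in[0,1)$ such that
\[
{\rho_i\over1-\rho_i^2}=\beta\lambda_i,\qquad\sum_i\lambda_i\rho_i=t\tau.
\]
This is possible by continuity in $\beta$. Some $\rho_i$ is at most $t<t_0$, so $\beta\le Ct$. Giving each pair $(w_i,w_i')$ correlation $\rho_i$ produces a law whose density, with respect to the original law, is
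\begin{equation}\label{eq:tilt}
\prod_i(1-\rho_i^2)^{-1}\exp\Big(2\beta\,{\rm Re}\sum_i\lambda_i\overline{w_i}w_i'-\beta\sum_i\lambda_i\rho_i(|w_i|^2+|w_i'|^2)\Big).
\end{equation}
On $\Ec$, summation by parts gives $|\sum_ih_i(|w_i|^2-1)|\le C\Lambda\sqrt n$ for every monotone sequence $h_i\in[0,x_{\max}^2]$, and likewise for $\wv'$. Apply this to $h_i=\lambda_i$ and to $h_i=\lambda_i\rho_i$. The real part of the first sum in \eqref{eq:tilt} is then at least $t\tau-C\Lambda\sqrt n$, and the second sum is at most $2t\tau+C\Lambda\sqrt n$. A density integrates to one, so
\[
\P(\Ec)\le\ex^{C\Lambda t\sqrt n}\prod_i(1-\rho_i^2).
\]
For every integer $k\ge1$, the Cauchy--Schwarz and Jensen inequalities give
\[
\sum_i\rho_i^{2k}\ge{(\sum_i\lambda_i\rho_i^k)^2\over\sum_i\lambda_i^2}\ge N_0t^{2k}.
\]
Dividing by $k$ and summing over $k$ yields $\prod_i(1-\rho_i^2)\le(1-t^2)^{N_0}$. Finally, $N_0\ge cn$ gives $C\Lambda t\sqrt n\le C'\Lambda^2+\epsilon N_0t^2/4$, and $t^2\le-\log(1-t^2)$.
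\end{proof}

Let $D_*=\min\{D,\,2n(1+\kappa/x_{\min}^2)^2\}$. The second entry of the minimum is at least $2\bar N(\xv_o)$. Hence the lower bounds on $D$ in Theorems~\ref{thm:main}(ii) and~\ref{thm:poly} also hold for $D_*$.

\begin{lemma}\label{lem:patch}
Assume (A2) and $D\ge n(x_{\min}/x_{\max})^4$. There are an integer $b$ and $p$ disjoint intervals of at most $b$ indices such that
\[
cb^2\le D_j\le b^2,\qquad\sum_{j=1}^pD_j\ge(1-2\gamma)D_*,\qquad mb\asymp n,\qquad pb^2\asymp n.
\]
\end{lemma}

\begin{proof}
For $b$ a power of two, tile $\{1,\ldots,m\}$ by consecutive intervals of length $b$, the last possibly shorter. Let $D(b)$ be the sum of $|\Gamma_{jl}|^2$ over the pairs in a common tile. Then $D(1)=m$ and $D(b)\le mb$. The matrix $(|\Gamma_{jl}|^2)$ is positive semidefinite, so $D(2b)\le2D(b)$.

Let $h=D/m\ge1$. For $j<l$ we have $|\Gamma_{jl}|=\prod_{j\le t<l}|\E\ex^{\im\xi_t}|$, which is nonincreasing in $l$. By (A2), $|\Gamma_{jl}|^2\le1/2$ whenever $l-j\ge h_0:=\lceil2\kappa h\rceil$. The product form then gives $|\Gamma_{jl}|^2\le2^{-\lfloor|j-l|/h_0\rfloor}$. The pairs that straddle a given boundary contribute at most $Ch^2$ to $D$. Hence $D-D(b)\le Ch^2m/b=CDh/b$. There is thus a power of two $b_1\asymp h$ with $D(b_1)\ge(1-\gamma)D\ge cmb_1$.

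Let $b\le b_1$ be the smallest power of two with $D(b)\ge(1-\gamma)D_*$. Then
\[
cn\le D(b)\le\max\{m,2D_*\}\le Cn,\qquad mb\ge D(b)\ge{b\over b_1}D(b_1)\ge cmb.
\]
So $mb\asymp n$. Since $b\le2m$, there are at most $3m/b$ tiles. Discarding those with $D_j<c'b^2$ loses at most $3c'mb$, which is at most $\gamma D_*$ for a small constant $c'$. The remaining tiles have all the stated properties.
\end{proof}

We choose $c_1$ in Section~\ref{sec:method} so that $3c_1pb^2\le\gamma D_*$. Then
\begin{equation}\label{eq:DS1}
D_{\Sc_1}\ge(1-3\gamma)D_*.
\end{equation}

The next two lemmas concern a \emph{normalized model} on these patches. Fix a unit vector $\uv\in\CC^{n+1}$ and $\nu\in[1-\gamma,1+\gamma]$. Let $A_j$ be standard Gaussian with $n+1$ columns, and let $\yv_j=\Phi_jA_j\uv$. Define $T_j,M_j$ by \eqref{eq:M} with $\nu$ in place of $\hat\tau$. The $M_j$ are independent, because they involve disjoint rows and disjoint increments. Put
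\[
\Mt_j=M_j-\E M_j,\qquad \|\vv\|_*^2=\|\vv\|^2+b|\uv^*\vv|^2.
\]

\begin{lemma}\label{lem:moments}
We have $\E M_j=D_j\uv\uv^*$. In an orthonormal basis whose first vector is $\uv$, the entries of $\Mt_j$ are orthogonal in $L^2$. Their variances are at most $Cb^4$ at position $(1,1)$, at most $Cb^3$ elsewhere in the first row and column, and at most $(1+\gamma)D_j$ at all other positions. In particular, for fixed $\av,\vv$,
\begin{equation}\label{eq:var}
\E|\av^*\Mt_j\vv|^2\le Cb^2\|\av\|_*^2\|\vv\|_*^2.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $j$, and let $b'\le b$ be the length of the patch. In the chosen basis, the columns $\gv_1,\gv_2,\ldots$ of $A$ are independent and standard Gaussian, and
\[
M_{ik}=\gv_i^*T\gv_k-\delta_{ik}\Tr T,\qquad T_{st}=\overline{\Gamma_{st}}\phi_s\overline{\phi_t}\,g_{1s}\overline{g_{1t}}-\nu\delta_{st}.
\]
Using $\E|g_{1s}|^4=2$, we get
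\[
\E M_{11}=(D_j+b'-\nu b')-(1-\nu)b'=D_j,\qquad \E\|T\|_\HS^2=D_j+(1-\nu)^2b'\le(1+\gamma)D_j.
\]
Replacing each $\gv_i$ by $\ex^{\im\alpha_i}\gv_i$ preserves the joint law, leaves $T$ unchanged, and multiplies $M_{ik}$ by $\ex^{\im(\alpha_k-\alpha_i)}$. So every off-diagonal entry has mean zero and is orthogonal to all other entries. For $i\ge2$, $M_{ii}$ has mean zero given the phases and the other columns. So the centered diagonal entries are orthogonal too.

For $i,k\ge2$ the variance of $M_{ik}$ is $\E\|T\|_\HS^2$. For $k\ge2$ that of $M_{1k}$ is $\E\|T\gv_1\|^2$. The remaining bounds follow from $\|T\|\le\|\gv_1\|^2+2$ and $|\Tr T|\le\|\gv_1\|^2+2b$.
\end{proof}

The following lemma allows the multiplication of Section~\ref{sec:example} to be repeated without losing the constant. Let $0\preceq W\preceq I$ and $\mu=\uv^*W\uv$. For a fixed coloring $\chi$ of $\Sc_1$, define
\[
F^\chi=(\mu D_{\Sc_1})^{-\ell}\sum WM_{j_1}\cdots WM_{j_\ell},
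\]
where the sum is over sequences in $\Sc_1$ with distinct colors. Write $F$ for the case in which all patches have different colors.

\begin{lemma}\label{lem:walk}
Suppose that $\mu\ge c$, $p\ge C$ and
\begin{equation}\label{eq:gain}
(1+\gamma)\|W\|_\HS^2\le(1-\epsilon/4)\,\mu^2D_{\Sc_1}.
\end{equation}
Then, for every fixed $\vv$ and $\chi$,
\begin{align}
\E\|F^\chi\vv\|^2&\le C\big(b|\uv^*\vv|^2+\|\vv\|^2/p\big),\label{eq:w1}\\
\E|\uv^*F\vv-\uv^*\vv|^2&\le{C\over p}\big(\ell^3|\uv^*\vv|^2+\|\vv\|^2/b\big).\label{eq:w2}
\end{align}
\end{lemma}

\begin{proof}
For $\Sc\subset\Sc_1$, let $\Sc(j)$ be $\Sc$ with the color class of $j$ removed. Define
\[
\fv_0^\Sc=\vv,\qquad\fv_t^\Sc={1\over\mu D_{\Sc_1}}\sum_{j\in\Sc}WM_j\fv_{t-1}^{\Sc(j)}.
\]
Then $F^\chi\vv=\fv_\ell^{\Sc_1}$. Fix $t\le\ell$ and $\Sc$, and abbreviate $\fv_j=\fv_{t-1}^{\Sc(j)}$, which is independent of $M_j$. We have
\begin{equation}\label{eq:split}
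\fv_t^\Sc={W\uv\over\mu}\sum_{j\in\Sc}{D_j\over D_{\Sc_1}}\uv^*\fv_j+{1\over\mu D_{\Sc_1}}\sum_{j\in\Sc}W\Mt_j\fv_j.
\end{equation}
The last sum has mean zero. By induction, $|\E\uv^*\fv_t^\Sc|\le a:=|\uv^*\vv|$. Moreover, $\E\uv^*F\vv$ equals $\uv^*\vv$ times the probability that $\ell$ independent draws from the weights $D_j/D_{\Sc_1}$ are distinct. Hence
\begin{equation}\label{eq:bias}
|\E\uv^*F\vv-\uv^*\vv|\le C\ell^2a/p.
\end{equation}
Define $V_t=\max_\Sc(\E\|\fv_t^\Sc\|^2)^{1/2}$ and $Z_t=\max_\Sc(\Var\uv^*\fv_t^\Sc)^{1/2}$.

Let $\E_l$ average over $M_l$, and let $\Delta_l=I-\E_l$. Each $\fv_j$ is a sum of terms that depend on at most $t-1$ patches. Its Hoeffding decomposition therefore gives
\begin{equation}\label{eq:ES}
\sum_l\E\|\Delta_l\fv_j\|^2\le(t-1)\E\|\fv_j\|^2,
\end{equation}
and the same for $\|\cdot\|_*$. For $j\ne l$ and any fixed matrix $B$,
\begin{equation}\label{eq:cross}
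\E\big[(B\Mt_j\fv_j)^*B\Mt_l\fv_l\big]=\E\big[(B\Mt_j\Delta_l\fv_j)^*B\Mt_l\Delta_j\fv_l\big].
\end{equation}
Indeed, a term containing $\E_l\fv_j$ vanishes on averaging over $M_l$, and one containing $\E_j\fv_l$ vanishes on averaging over $M_j$.

First take $B=\uv^*W$. Since $\|W\uv\|_*^2\le2b$, equations \eqref{eq:var}, \eqref{eq:ES} and \eqref{eq:cross} and the Cauchy--Schwarz inequality give
\[
\E\Big|\sum_j\uv^*W\Mt_j\fv_j\Big|^2\le Cb^3pt\,\max_j\E\|\fv_j\|_*^2.
\]
As $\mu D_{\Sc_1}\asymp pb^2$, it follows from \eqref{eq:split} that
\begin{equation}\label{eq:Z}
Z_t\le Z_{t-1}+C\sqrt{t\over pb}\,\big(V_{t-1}+\sqrt b\,(a+Z_{t-1})\big).
\end{equation}

Next take $B=W$, where a factor $t$ cannot be afforded. By Lemma~\ref{lem:moments},
\[
\E\|W\Mt_j\fv_j\|^2\le\big((1+\gamma)D_j\|W\|_\HS^2+Cb^4\big)V_{t-1}^2+Cb^3n\,(a+Z_{t-1})^2.
\]
For a cross term, condition on all patches except $j$ and $l$. Then $\gv=\Delta_l\fv_j$ is a function of $M_l$, and $\gv'=\Delta_j\fv_l$ is a function of $M_j$. In the basis of Lemma~\ref{lem:moments},
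\[
\E\big[\gv^*\Mt_jW^2\Mt_l\gv'\big]=\sum_{i,k}\sum_{s,s'}\E\big[(\Mt_j)_{is}\,g'_k\big]\,(W^2)_{ss'}\,\E\big[(\Mt_l)_{s'k}\,\overline{g_i}\big].
\]
Since $\|W^2\|\le1$, the modulus of this sum is at most
\[
\Big(\sum_{i,s,k}\big|\E(\Mt_j)_{is}g'_k\big|^2\Big)^{1/2}\Big(\sum_{i,s',k}\big|\E(\Mt_l)_{s'k}\overline{g_i}\big|^2\Big)^{1/2}\le Cb^4\big(\E\|\gv\|^2\,\E\|\gv'\|^2\big)^{1/2}.
\]
The last step is Bessel's inequality, since the entries are orthogonal with variances at most $Cb^4$. No factor $n$ appears. After removing the conditioning, \eqref{eq:ES} shows that the cross terms add up to at most $Cb^4p\ell V_{t-1}^2$.

By \eqref{eq:gain} and $n\asymp pb^2$, the last term of \eqref{eq:split} has second moment at most
\[
(1-\epsilon/4+C\ell/p)V_{t-1}^2+Cb(a+Z_{t-1})^2.
\]
Let $\vartheta^2=1-\epsilon/8$ and $Z=\max_{t\le\ell}Z_t$. For large $p$ we obtain $V_t\le\vartheta V_{t-1}+C\sqrt b(a+Z)$, and so
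\[
V_t\le\vartheta^t\|\vv\|+C\sqrt b\,(a+Z).
\]
Insert this in \eqref{eq:Z} and sum over $t$. This gives $Z\le C\|\vv\|/\sqrt{pb}+C\ell^{3/2}(a+Z)/\sqrt p$. For large $p$ the last $Z$ can be absorbed, so
\[
Z\le C\big(\|\vv\|/\sqrt{pb}+\ell^{3/2}a/\sqrt p\big).
\]
Together with \eqref{eq:bias}, this proves \eqref{eq:w2}. Together with $\vartheta^{2\ell}\le1/p$, it proves \eqref{eq:w1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lik}}
Let $q=\uv^*\uv'$, and condition on independent phase vectors $\phv,\phv'$ in the two likelihood ratios. The inner product factorizes over the measurements. Its $j$-th factor is $\int f(y,y)\,\pi\ex^{|y|^2}dy$, where $f$ is the joint density of two standard complex Gaussians with correlation $\varrho=\overline{\phi_j}\phi_j'q$. This integral equals
\[
{1\over1-|\varrho|^2}\Big({2-2\,{\rm Re}\,\varrho\over1-|\varrho|^2}-1\Big)^{-1}={1\over|1-\varrho|^2}.
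\]
Expanding the geometric series, with multi-indices $\alpha,\beta\in\{0,1,\ldots\}^m$, we get
\[
\langle L_\uv,L_{\uv'}\rangle_0=\sum_{\alpha,\beta}q^{|\alpha|}\,\overline q^{|\beta|}\,\big|\E\phv^{\alpha-\beta}\big|^2.
\]
Since $\theta_1$ is uniform, only terms with $|\alpha|=|\beta|$ remain. Writing $\alpha$ and $\beta$ as sorted lists, we obtain the stated series with
\[
\psi_\ell=\sum_{j_1\le\cdots\le j_\ell}\ \sum_{l_1\le\cdots\le l_\ell}\Big|\E\exp\Big(\im\sum_{a=1}^\ell(\theta_{j_a}-\theta_{l_a})\Big)\Big|^2.
\]
In particular, $\psi_1=D$.

The coefficient of $\xi_t$ in the exponent is $H_t=|\{a:j_a>t\}|-|\{a:l_a>t\}|$. Both lists are sorted, so one of these two sets contains the other. Thus $|H_t|$ is exactly the number of $a$ with $\min(j_a,l_a)\le t<\max(j_a,l_a)$. By independence and (A1), the modulus of the expectation is at most
\[
\prod_t|\E\ex^{\im\xi_t}|^{|H_t|}=\prod_{a=1}^\ell|\Gamma_{j_al_a}|.
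\]
The multiset of pairs $(j_a,l_a)$ determines the two lists. Hence $\psi_\ell$ is at most the coefficient of $s^\ell$ in
\begin{equation}\label{eq:gf}
\prod_{j,l}{1\over1-s|\Gamma_{jl}|^2}=\exp\Big(\sum_{k\ge1}{s^k\over k}\sum_{j,l}|\Gamma_{jl}|^{2k}\Big).
\end{equation}
The inner sum is at most $D$. So this series is dominated, coefficient by coefficient, by $(1-s)^{-D}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{sec:pfconv}
We may assume that $n$ is large. Suppose first that $\sigma_z>0$. Write $\wv=\sqrt G\ov$ as in Lemma~\ref{lem:overlap}, and define
\[
S=\|X\wv\|^2,\qquad \alpha={n\|X\ov\|^2\over\tau},\qquad \zeta={S\over S+\sigma_z^2},\qquad \uv={X\ov\over\|X\ov\|},\qquad \tilde\yv={\yv\over\sqrt{S+\sigma_z^2}}.
\]
It suffices to prove the bound for the more informative data $(S,A,\tilde\yv)$. Extend $\P_0^\tau$ to these variables by taking $S=G\tau/n$, and write $\E_0$ for its expectation.

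Given $\ov$, we have $S=\alpha G\tau/n$. The conditional density of the data with respect to $\P_0^\tau$ is therefore
\[
\varphi_\alpha(S)\,L_{\sqrt\zeta\uv}(A,\tilde\yv),\qquad \varphi_\alpha(S)=\alpha^{-n}\exp\big((1-\alpha^{-1})nS/\tau\big).
\]
A gamma integral gives, for $|\alpha-1|,|\alpha'-1|\le1/2$,
\begin{equation}\label{eq:radius}
\E_0[\varphi_\alpha\varphi_{\alpha'}]=\big(1-(1-\alpha)(1-\alpha')\big)^{-n}.
\end{equation}

Let $1\le\Lambda\le c\sqrt n$, and restrict $\P_{\xv_o}$ to the event
\begin{equation}\label{eq:good}
\{\ov\in\Omega,\ S\le(1+\gamma)\tau\}.
\end{equation}
By Lemma~\ref{lem:overlap} and Bernstein's inequality, its complement has probability at most $C\ex^{-c\Lambda^2}$. Let $\bar L$ be the density of the restricted measure.

On $\Omega$, summation by parts gives $|\alpha-1|\le C\Lambda/\sqrt n\le1/2$. So \eqref{eq:radius} is at most $\ex^{C\Lambda^2}$. On \eqref{eq:good} we also have $\zeta\le(1+\gamma)\zeta_0$, where $\zeta_0=\tau/(\tau+\sigma_z^2)$. Since $\zeta_0^2N(\xv_o)=N_0$, this gives $\zeta^2D\le(1-\epsilon/2)N_0$. By \eqref{eq:lik} and Bernoulli's inequality,
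\[
\langle L_{\sqrt\zeta\uv},L_{\sqrt\zeta\uv'}\rangle_0\le(1-\zeta^2|q|^2)^{-D}\le(1-|q|^2)^{-\zeta^2D}\le(1-|q|^2)^{-(1-\epsilon/2)N_0}.
\]
Integrating the tail bound \eqref{eq:overlap}, we conclude that
\[
\E_0\bar L^2\le\ex^{C\Lambda^2}\E\Big[(1-|q|^2)^{-(1-\epsilon/2)N_0};\ \ov,\ov'\in\Omega\Big]\le\ex^{C'\Lambda^2}.
\]

If $\sigma_z=0$, apply the same calculation with a constant $\zeta<1$, and let $\zeta\uparrow1$. The restricted measures converge weakly, and their densities are uniformly bounded in $L^2(\P_0^\tau)$. So the limit has a density with the same bound.

In both cases, the Cauchy--Schwarz inequality gives
\[
\P_{\xv_o}(\Ec)\le C\ex^{-c\Lambda^2}+\ex^{C'\Lambda^2}\big(\P_0^\tau(\Ec)\big)^{1/2}.
\]
Take $\Lambda^2=\min\{-(4C')^{-1}\log\P_0^\tau(\Ec),\,c^2n\}$. If this is less than one, \eqref{eq:converse} is trivial. Otherwise it follows from the last display. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:pfach}
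Let $K=nr$. The error is always bounded, and $p\asymp m^2/n$. We may therefore assume that $\delta\le\delta_0$ and $p\ge C_0K$, where $\delta_0$ is small and $C_0$ is large, both chosen last. Below, ``with high probability'' means with probability at least $1-\eta/100$.

\emph{Step 1: Reduction to the normalized model.} Append to $A$ the column $\zv/\sigma_z$, or an independent Gaussian column if $\sigma_z=0$. Let
\[
\sv=(X_o\wv,\sigma_z)\in\CC^{n+1},\qquad R=\|\sv\|,\qquad\uv=\sv/R.
\]
Given $\wv$, the data $\yv/R$ follow the normalized model, with $\nu=\hat\tau/R^2$. We use this normalization from now on. It multiplies the vectors \eqref{eq:walk} and the scores by positive constants, and the estimator becomes $\hat\lambda_i=R^2(|h_i|^2-\varsigma^2)/\uvh^*\hv$. Each $W$ is divided by $x_{\max}^2$ and extended by a zero, so the added column does not enter the computation.

The output does not change if the data in a patch are multiplied by a unimodular number. Multiplying by independent uniform phases, we may assume that the patches are independent given $\wv$.

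Let $\xvt$ be a codeword nearest to $\xv_o$, and let $W$ be its weight. Chebyshev's inequality shows that, with high probability, $R^2\asymp n$, $\mu=\uv^*W\uv\ge c$, and
\[
{\mu\over\|W\|_\HS}\ge\Big(1-{C\over\sqrt n}\Big){\langle\xvt^2,\xv_o^2\rangle\over\|\xvt^2\|\,(\|\xv_o\|^2+\sigma_z^2)}\ge{1-C/\sqrt n-C\sqrt\delta\over\sqrt{N(\xv_o)}}.
\]
Thus $\|W\|_\HS^2\le(1+\gamma)\mu^2N(\xv_o)$. By \eqref{eq:DS1} and $D_*\ge(1+\epsilon)N(\xv_o)$, condition \eqref{eq:gain} holds. Also, $\nu$ is an average of at least $cp$ independent standard exponential variables, so $|\nu-1|\le\gamma$ with high probability.

\emph{Step 2: One candidate is correlated with the field.} For $i\in\Sc_0$, let $\av=A_i\uv$. Given $\av$ and the phases,
\[
\vv_i=\beta_i\uv+r_i\Pi_{\uv^\perp}\gv_i,\qquad\beta_i=\sum_s\overline{e_{is}}\,\phi_s|a_s|^2,\qquad r_i^2=\sum_s|e_{is}|^2|a_s|^2,
\]
where the $\gv_i$ are independent standard Gaussian vectors. By Jensen's inequality,
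\[
\E|\beta_i|^2\ge\ev_i^*\Gamma_i\ev_i\ge D_i/\Tr\Gamma_i\ge cb.
\]
Moreover, $|\beta_i|^2\le\sum_s|a_s|^4$, so $\E|\beta_i|^4\le Cb^2$. Also $\E r_i^4\le2$.

Let $\bm\beta=(\beta_i)_{i\in\Sc_0}$, and consider
\[
\vv_\star=\sum_{i\in\Sc_0}{\overline{\beta_i}\over\|\bm\beta\|}\vv_i=\|\bm\beta\|\uv+r_\star\Pi_{\uv^\perp}\gv,\qquad r_\star^2={\sum_i|\beta_i|^2r_i^2\over\|\bm\beta\|^2},
\]
where $\gv$ is standard Gaussian. This vector is used only in the analysis. By the inequalities of Chebyshev and Markov, with high probability $\|\bm\beta\|^2\asymp pb$ and $r_\star\le C$, and then
\[
|\uv^*W\vv_\star|^2\ge cpb,\qquad\|\vv_\star\|^2\le Cn,\qquad\sum_i|\uv^*W\vv_i|^2\le Cpb,\qquad\sum_i\|\vv_i\|^2\le Cpn.
\]
Condition on $\wv$ and on the patches in $\Sc_0$, and recall that $n\asymp pb^2$. By \eqref{eq:w2}, $\uv^*FW\vv_\star$ approximates $\uv^*W\vv_\star$ with relative mean square error at most $C\ell^3/p$. Using also \eqref{eq:w1}, we obtain with high probability
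\[
\sum_i|\uv^*FW\vv_i|^2\ge|\uv^*FW\vv_\star|^2\ge cpb,\qquad\sum_i\|FW\vv_i\|^2\le Cpb^2.
\]
Hence some unit candidate $\vv$ has $|\uv^*\vv|^2\ge c_2/b$, where $c_2>0$ does not depend on $C_0$.

\emph{Step 3: Selection.} Condition also on $\Sc_1$. For a unit candidate $\vv$, each group statistic has mean $|\uv^*\vv|^2$. By \eqref{eq:var}, its standard deviation is at most $C\sqrt{J/p}\,(1/b+|\uv^*\vv|^2)$. It deviates by more than twice this bound with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\ex^{-J/8}$. There are at most $p2^K$ candidates. So, with high probability, all of them satisfy
\begin{equation}\label{eq:score}
\big|{\rm score}(\vv)-|\uv^*\vv|^2\big|\le C\sqrt{J/p}\,\big(1/b+|\uv^*\vv|^2\big).
\end{equation}
Since $J\le C(K+\log p)$, the ratio $J/p$ is small for large $C_0$. The highest score is then at least $c_2/(2b)$, and $\rho:=\uv^*\uvh$ satisfies $|\rho|^2\ge c_2/(4b)$.

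\emph{Step 4: Imaging.} Condition also on $\Sc_2$, and let $\Hc={\rm span}(\uv,\uvh)$. Then $\E\hv=\rho\uv$. Since $\|\uvh\|_*^2\le Cb|\rho|^2$, \eqref{eq:var} gives, for every fixed $\av$,
\begin{equation}\label{eq:varh}
\E|\av^*(\hv-\rho\uv)|^2\le{C|\rho|^2\|\av\|_*^2\over pb}.
\end{equation}
For $j\in\Sc_3$, the vector $T_jA_j\uvh$ is determined by the phases and by $A_j\Pi_\Hc$. Given these, $\Pi_{\Hc^\perp}\hv$ is $\varsigma$ times a standard Gaussian vector in $\Hc^\perp$. Complete that vector with an independent Gaussian component in $\Hc$. We can then write
\[
{R\over\rho}\hv=\sv+t\gv+\ev,\qquad t={R\varsigma\over|\rho|},\qquad\ev={R\over\rho}\Pi_\Hc(\hv-\rho\uv)-t\,\Pi_\Hc\gv\ \in\Hc,
\]
where $\gv\sim\CN(0,I_{n+1})$ is independent of $(\wv,\Hc,t)$.

Apply \eqref{eq:varh} to a unit vector in $\Hc^\perp$, to an orthonormal basis of $\Hc$, and to $\uvh$. With high probability,
\[
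t^2\le Cb,\qquad\|\ev\|\le Cb,\qquad{|\rho|^2\over\uvh^*\hv}=1+\iota\quad\hbox{with}\quad|\iota|\le{C\over\sqrt p}.
\]
In this notation, $\hat\lambda_i=(1+\iota)(|s_i+tg_i+e_i|^2-t^2)$ for $i\le n$.

Let $\lv=\xv_o^2$, and let $\dv$ range over the at most $2^K$ vectors $\cv^2-\xvt^2$, extended by a zero. Their entries are bounded. We now use the unconditional law of $(\wv,\gv)$. By Bernstein's inequality and a union bound, with high probability every $\dv$ satisfies
\[
\Big|\sum_id_i(|s_i|^2-\lambda_i)\Big|+\Big|\sum_id_i\,{\rm Re}(\overline{s_i}g_i)\Big|+\Big|\sum_id_i(|g_i|^2-1)\Big|\le C(\sqrt K\|\dv\|+K),
\]
\[
\|\dv\odot\sv\|^2\le C(\|\dv\|^2+K),\qquad\|\Pi_\Hc(\dv\odot\gv)\|^2\le CK.
\]
The last bound uses that $\Hc$ has dimension at most two and is independent of $\gv$.

Expand the square in $\hat\lambda_i$. The terms that contain $\ev$ contribute to $\langle\dv,\hat\lv\rangle$ at most
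\[
C\|\ev\|\big(\|\dv\odot\sv\|+t\|\Pi_\Hc(\dv\odot\gv)\|+\|\ev\|\big).
\]
Also, $|\iota\langle\dv,\lv\rangle|\le C\sqrt{n/p}\,\|\dv\|\le Cb\|\dv\|$. Altogether,
\[
|\langle\dv,\hat\lv-\lv\rangle|\le C\big(b\sqrt K\|\dv\|+b^2K\big)\qquad\hbox{for every }\dv.
\]
For $\dv=\xvh^2-\xvt^2$, the definition of $\xvh$ gives
\[
\|\dv\|^2\le2\langle\dv,\hat\lv-\xvt^2\rangle\le C\big(b\sqrt K\|\dv\|+b^2K+\sqrt{n\delta}\,\|\dv\|\big).
\]
So $\|\dv\|^2\le C(b^2K+n\delta)$. Since $\|\xvh-\xvt\|\le\|\dv\|/(2x_{\min})$ and $b\asymp n/m$, \eqref{eq:rate} follows. \qed

\subsection{Proof of Corollary~\ref{cor:aon}}
Above the threshold, use all rearrangements as the codebook. Then $\delta=0$ and $nr=O(k\log k)$. Apply Theorem~\ref{thm:main}(ii), letting $\eta\to0$ sufficiently slowly.

Below the threshold, fix a guess $\vv$. Clipping can only reduce its error, so let $\vv\in[x_{\min},x_{\max}]^n$. Let $\bar\xv$ be the constant image with the same mean as $\xv$. Then
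\[
{1\over n}\|\vv-\xv_o\|^2\ge{\rm var}(\xv)-{2\over n}\langle\vv-\bar\xv,\xv_o-\bar\xv\rangle.
\]
Under a random rearrangement, the last term has mean zero and variance at most $C/k$. The claim follows from Chebyshev's inequality and \eqref{eq:blind}. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}
For $W=\diag(I_n,0)$, Step 1 of Section~\ref{sec:pfach} gives $\|W\|_\HS^2\le(1+\gamma)\mu^2\bar N(\xv_o)$ with high probability. So \eqref{eq:gain} holds.

Let $\hat F$ be the average of $(\ell^\ell/\ell!)F^\chi$ over the random colorings. Given the data, its terms are independent with mean $F$. Since $\ell^\ell/\ell!\le\ex^\ell$, \eqref{eq:w1} gives
\[
\E\|(\hat F-F)\vv\|^2\le{Cb\over n}\|\vv\|^2\le{C\over pb}\|\vv\|^2.
\]
Thus $\hat F$ satisfies \eqref{eq:w1} and \eqref{eq:w2}, and the rest of Section~\ref{sec:pfach} applies unchanged.

For one coloring, the recursion in Lemma~\ref{lem:walk} visits only sets $\Sc$ that are unions of color classes. There are at most $2^\ell$ of these. Since $\ell=\lceil8\epsilon^{-1}\log p\rceil$ and $p\le Cn$, the operation count follows. \qed

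\subsection{Proof of Theorem~\ref{thm:ld}}
(i) Expand $L_\uv$ in Hermite polynomials of $A$, with $\tilde\yv$ fixed. The Ornstein--Uhlenbeck operator with parameter $s\in(0,1)$, acting on $A$, maps $L_\uv$ to $L_{s\uv}$. It multiplies the component of degree $d$ by $s^d$. By Theorem~\ref{thm:lik}, the projections of $L_\uv$ and $L_{\uv'}$ onto degrees at most $2\ell_0$ therefore have inner product
\[
\sum_{\ell\le\ell_0}\psi_\ell|\uv^*\uv'|^{2\ell}.
\]
These projections represent the conditional expectation of a polynomial in $A$ given $\tilde\yv$, and they are polynomial in $\uv,\overline\uv$. They extend to $\|\uv\|=1$, which covers $\sigma_z=0$.

Use the notation of Section~\ref{sec:pfconv}. Let $\Ec$ be the event \eqref{eq:good}, with $\Lambda$ a constant such that $\P_1(\Ec)\ge1/2$. Let $\bar L_\le$ be the projection onto degrees at most $2\ell_0$ of the restricted density, now also averaged over the rearrangement. Let $X,X'$ be independent rearrangements, with squared entries $\lv,\lv'$. Put $q=\ov^*XX'\ov'/(\|X\ov\|\|X'\ov'\|)$. On the two truncation events, $|q|\le(1+\gamma)(n/\tau)|\ov^*XX'\ov'|$, and \eqref{eq:radius} is at most $C$.

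Given $X,X'$, we have
\[
\E|\ov^*XX'\ov'|^{2\ell}={\E|\wv^*XX'\wv'|^{2\ell}\over(\E G^\ell)^2}\le{\ell!\over n^{2\ell}}\E\Big(\sum_i\lambda_i\lambda_i'|w_i|^2\Big)^\ell\le{\ell!\over n^{2\ell}}\big(\langle\lv,\lv'\rangle+\ell x_{\max}^4\big)^\ell.
\]
The last step applies the coefficient comparison used for \eqref{eq:gf} to the moment generating function $\prod_i(1-s\lambda_i\lambda_i')^{-1}$. Using $\psi_\ell\le(D+\ell)^\ell/\ell!$ and $\zeta_0^2=n/\bar N(\xv)$, we get
\[
\E_0\bar L_\le^2\le C\sum_{\ell\le\ell_0}\E Y_\ell^{\,\ell},\qquad Y_\ell=(1+\gamma)^4\,{D+\ell\over\bar N(\xv)}\cdot{n\over\tau^2}\big(\langle\lv,\lv'\rangle+\ell x_{\max}^4\big).
\]
The variable $n\langle\lv,\lv'\rangle/\tau^2$ has mean one, and changes by at most $C/k$ when two pieces are swapped. By Azuma's inequality for random permutations, it exceeds $1+\gamma$ with probability at most $\ex^{-ck}$.

Take $\ell_0=\lfloor c'k\rfloor$, with $c'$ small. Since $k\le n\le\bar N(\xv)$, we have $Y_\ell\le1-\epsilon/2$ outside that event, and $Y_\ell\le C$ always. Hence
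\[
\E_0\bar L_\le^2\le C\sum_{\ell\le\ell_0}\big((1-\epsilon/2)^\ell+\ex^{-ck}C^\ell\big)\le C.
\]
For $f$ of degree at most $2\ell_0$, it follows that $|\E_1[(f-\E_0f)1_\Ec]|\le C\sqrt{\Var_0f}$. We also have $|\E_1[(f-\E_1f)1_\Ec]|\le\sqrt{\Var_1f}$. Subtracting and using $\P_1(\Ec)\ge1/2$ proves (i).

(ii) Run the first three steps of Section~\ref{sec:method}, with all rearrangements as the codebook. Consider the highest score divided by $\hat\tau$. Under $\P_1$, Step 3 of Section~\ref{sec:pfach} shows that it is at least $c_2/(3b)$ with probability at least $1-\eta$. Under $\P_0$, given $G$, the rescaled data follow the normalized model with $\uv$ equal to the last coordinate vector. Every candidate is then orthogonal to $\uv$. By \eqref{eq:score}, the statistic is at most $C\sqrt{J/p}/b<c_2/(3b)$ with probability at least $1-\eta$. Thresholding gives the test. \qed

\section{Conclusions}\label{sec:conc}
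We have studied one look of Gaussian measurements under speckle and phase errors with independent increments. Under (A1) and (A2), the transition occurs where the number $D$ of coherent pairs equals $N(\xv)$. Below it, structure does not rescue recovery. Above it, the phase errors do not change the order of the error bound. Polynomial time and one projection suffice above $\bar N(\xv)$, and a low-degree bound suggests that the range between $N(\xv)$ and $\bar N(\xv)$ is hard.

Our constants deteriorate as $\epsilon\to0$, so the critical window remains open. The proofs also do not cover Fourier measurements, or phase screens with dependent increments such as those of atmospheric turbulence.

\end{document}
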